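# Pricing Fairly Without Knowing Who Comes Next: Minimax Regret Under a Hard Cap on Group Disparity

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who must keep group-average prices close cannot tell whether today's price gap will be offset by tomorrow's customers. We determine what this costs when contexts and demand curves are arbitrary. Call a price path $B$-fair if, after every arrival $t$, the group-average prices differ by at most $B/t$. The seller must be $(1+\epsilon)B$-fair with probability one, and is compared with the best $B$-fair rule, chosen in hindsight from a class of size $e^H$. For groups arriving in balanced proportions, $\sqrt T\le B\lesssim T/H$ and $0\le\epsilon\le1/4$, the minimax regret is
$$
\Theta\Big(\min\big\{BH/\epsilon,\ (BH)^{2/3}T^{1/3}\big\}\Big).
$$
Thus the seller can have sublinear regret while obeying exactly the same cap as the benchmark. At $B=\sqrt T$ the optimal rate is $T^{2/3}$, and any fixed relative allowance lowers it to $\sqrt T$. The upper bound holds for adversarial smooth, strongly concave revenue curves, with demand observed only at the posted price. The lower bound holds even for known linear demand.

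## 1 Introduction

Personalized prices can leave one customer group paying more on average than another. A seller who limits this gap faces an intertemporal problem, because each offer uses up room that later customers might have needed. When demand is unknown, the offers must also produce information.

Anonymous (2027), which we call the source paper, approaches this problem by adding a queue-weighted penalty to Random Shock Design (RSD). Its policy estimates a linear demand slope and drives terminal disparity to zero, under pathwise conditions on the arrivals. The paper also defines a fair revenue benchmark, but gives no regret bound against it. Since a constant price is perfectly fair, the central question remains: how much of the revenue of a good fair pricing rule can a fair learner recover?

We answer this question without a stochastic model for contexts or demand. Rules that are fair only at the final arrival cannot be matched, so we compare with rules that respect a running cap. We impose a running cap on the seller as well, with as little extra allowance as desired, including none.

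The difficulty is that a learner changes its mind. Each rule may stay within the cap, while a changing mixture of them drifts outside it. Our policy, variance-regularized RSD (VRSD), lets the seller's accumulated imbalance differ from that of its current mixture by an amount tied to how much the rules disagree. Near the cap, fair rules must nearly agree, so the permitted difference shrinks. Rules can come to agree only by posting different prices, and concavity of revenue then rewards the seller for averaging them. This reward pays for most of the correction.

Our contributions are:

1. We give a policy that satisfies the running cap on every path, for any number of groups, with the regret stated in the abstract. Demand may be nonlinear, group-specific and adversarial. The independent shocks of RSD, and its estimation rate, are retained.
2. We prove a lower bound that matches in the horizon, the cap, the allowance and the size of the rule class, without logarithmic gaps.
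3. We show that stable group proportions cannot simply be dropped. If averages are instead measured against a list price, the same rates hold for arbitrary group sequences.

## 2 Related Work

**Pricing experiments and demand learning.** Random shocks identify price effects in Nambiar et al. (2019) and Simchi-Levi & Wang (2023). We follow the source paper in correcting the price first and drawing the shock afterwards. We also use the shock for the one-point gradient estimate of Flaxman et al. (2005). The quadratic surrogate for strongly concave rewards follows Hazan et al. (2007), and the entropy calculations are standard (Cesa-Bianchi & Lugosi, 2006).

**Fair and constrained sequential decisions.** Mannor et al. (2009) show that comparators satisfying only a terminal constraint cannot be matched against an adversary. Blum et al. (2018) give related impossibility results for combining fair experts. Positive results restrict the comparator or relax the constraint:

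- Against actions feasible on windows of length $B$, Liakopoulos et al. (2019) obtain regret $O(BT/V+\sqrt T)$ with violation $O(\sqrt{VT})$, for a tuning parameter $V$.
- Braverman et al. (2025) respect a terminal budget. Their regret has a term of order $\sqrt{BT}$ for comparators that stay within $B$ of a pacing schedule.
- Sarkar et al. (2025) obtain $O(\sqrt T)$ regret for nonnegative consumption by exceeding the budget by a logarithmic factor and an additive term.

The closest result with a hard running constraint is the online buffering bound of Geulen et al. (2010). By switching rarely between experts, they obtain regret $O(\sqrt{BTH})$ for one buffer of size $B$, with full feedback and no curvature assumption. Our bound at zero allowance is smaller by the factor $(T/BH)^{1/6}$, and it holds for coupled constraints and bandit feedback. Fairness shields (Cano et al., 2024) also enforce fairness on every run, but optimize cost under a given input distribution.

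**Fair pricing.** Kallus & Zhou (2021) study parity of average prices with known demand. Learning under price or utility fairness is studied by Chen et al. (2021), Chen et al. (2023), Xu et al. (2023), Cohen et al. (2025) and Liu & Sun (2025). Their constraints apply to the prices or pricing policy of each period. Ours, like that of the source paper, applies to realized averages and so links the periods together.

## 3 Problem Setup

There are $K\ge2$ groups and $T$ arrivals. We write a price as $m+y$, where $m$ is a list price and $y$ is a markup. Markups in $[-1-3\rho,1+3\rho]$ are feasible, for a fixed margin $\rho\in(0,1]$.

Before arrival $t$, an adversary who knows the history chooses a context $x_t$, a group $g_t$ and a demand curve $f_t$. The seller sees $(x_t,g_t)$, posts $p_t$, and observes demand $D_t$ with conditional mean $f_t(p_t)$. Let $r_t(p)=pf_t(p)$, and let $N_g(t)$ count the arrivals of group $g$ through time $t$. The seller knows $T$ and the constants in the following assumptions.

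**(A1) Concave revenue.** On the feasible interval, $|r_t'|\le G$ and $-\Gamma\le r_t''\le-4\gamma<0$. Also $|D_t|\le G$ and $|p_tD_t|\le G$.

**(A2) Stable shares.** There are positive shares $\pi_g$ summing to one, and $W\ge1$, such that $|N_g(t)/\pi_g-t|\le W$ for all $g$ and $t$.

The bounded linear model of the source paper satisfies (A1). Groups arriving in rotation satisfy (A2) with $W=K$. Independent labels satisfy it with high probability for $W=O(\sqrt{T\log T})$. Nothing is assumed about which customers arrive within a group.

Let $\bar p_{g,t}$ be the average price offered to group $g$ through time $t$, taken to be the market average if the group has not appeared. The disparity is
$$
\Delta_t(\mathbf p)=\max_g\bar p_{g,t}-\min_g\bar p_{g,t}.
$$
A path is **$B$-fair** if
$$
t\,\Delta_t(\mathbf p)\le B\qquad\text{for all }t\le T. \tag{1}
$$
With $\tau=B/T$, this implies the terminal $\tau$-price-fairness of the source paper. It is implied by keeping disparity below $\tau$ throughout.

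A rule $q$ maps $(x_t,g_t)$ to a markup $q_t\in[-1,1]$. Fix a class $\mathcal Q$ of at least three rules that includes the zero rule, and put $H=\log|\mathcal Q|$. Let $\mathcal Q_t$ contain the rules whose prices satisfy (1) through time $t$ on the realized arrivals. Regret is
$$
\mathrm{Reg}_T=\mathbb E\Big[\max_{q\in\mathcal Q_T}\sum_{t=1}^T\big(r_t(m+q_t)-r_t(p_t)\big)\Big].
$$

The scale $B\approx\sqrt T$ is of particular interest. When price bounds are inactive, the source paper's zero-tolerance benchmark is a linear rule (its Proposition 13). If customers arrive in uniformly random order, Hoeffding's inequality makes that rule $O(\sqrt{T\log T})$-fair with high probability.

Neither the running condition on the comparator nor (A2) can be omitted.

**Proposition 1 (Two obstructions).** *Let $K=2$ and $\tau\le1/128$, and let demand be linear and known. A policy that guarantees $\Delta_T\le\tau$ loses $\Omega(T)$ revenue in the worst case:*

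*(a) against the best rule with $\Delta_T=0$, even if the groups alternate;*

*(b) against the best constant price, if the arrivals are only required to satisfy $N_1(T)=N_2(T)$.*

## 4 VRSD: Design and Analysis

We track disparity through an additive balance. Let $z_t=\mathbf e_{g_t}/\pi_{g_t}\in\mathbb R^K$, where $\mathbf e_g$ is a coordinate vector. Write $\|x\|=\max_gx_g-\min_gx_g$ for the range and $|x|$ for the Euclidean norm. The balance of a markup path $\mathbf y$ is $A_t(\mathbf y)=\sum_{i\le t}z_iy_i$. Its $g$th coordinate is $N_g(t)/\pi_g$ times the group's average markup, so (A2) gives
$$
\big|\,\|A_t(\mathbf y)\|-t\Delta_t(m+\mathbf y)\,\big|\le2W\max_{i\le t}|y_i|. \tag{2}
$$
In particular, $\|A_t(q)\|\le\bar B:=B+2W$ for every $q\in\mathcal Q_t$.

The policy keeps three quantities, all initially zero:

- a ledger $X_t\in\mathbb R^K$;
- a vector $U_t$ of corrections entered in the ledger but not yet charged to customers;
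- a score $R_t(q)$ for each rule.

For a distribution $w$ on $\mathcal Q_t$ and a multiplier in $\mathcal L=\{\lambda:\sum_g\lambda_g=0,\ \|\lambda\|_1\le2\Lambda\}$, define
$$
J_t(w,\lambda)=\mathbb E_wR_t+\beta\,\mathrm{Ent}(w)+\lambda^\top(X_t-\mathbb E_wA_t)-\nu|\lambda|^2-\kappa\,\mathrm{Var}_w(\lambda^\top A_t). \tag{3}
$$
Here $\mathrm{Ent}$ is Shannon entropy, and $\mathbb E_w$ and $\mathrm{Var}_w$ are taken over rules. The policy maximizes $J_t$ in *both* arguments. The current multiplier is applied to each rule's entire balance, so earlier multipliers leave no direct trace in the weights.

Given an allowance $s>0$ and a shock size $\delta\in(0,\rho]$, set
$$
\zeta=\frac1{\min_g\pi_g},\quad G_2=G+\frac{\Gamma^2}{\gamma},\quad \Lambda=\frac{K(G_2+\gamma)}{\rho},\quad G_1=\frac G\delta+\Lambda\zeta+\gamma,
$$
$$
\nu=\frac s{8\Lambda},\quad B_1=\bar B+\frac s2,\quad \omega=\kappa+\frac{2\nu}{K\bar B^2},\quad \beta=\frac{4G_1^2}{\gamma}+\frac4\omega+4\kappa\Lambda^2\bar B^2.
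$$
The parameter $\kappa\in[0,1/(4\Lambda\bar B)]$ is chosen in Appendix A.2.

**Algorithm 1 (VRSD).** For $t=1,\dots,T$:

1. Let $(w,\lambda)$ maximize $J_{t-1}$. Observe $(x_t,g_t)$, and put $g=g_t$ and $\bar q_t=\mathbb E_wq_t$.
2. Call the arrival *high* if $X_{g,t-1}-\min_hX_{h,t-1}>B_1$, and *low* if $\max_hX_{h,t-1}-X_{g,t-1}>B_1$. In either case call it *blocked*.
3. Set $y_t=\min\{\bar q_t,-\delta\}$ if it is high, $y_t=\max\{\bar q_t,\delta\}$ if it is low, and $y_t=\bar q_t$ otherwise.
4. Set $u_t=-\rho\lambda/\Lambda$ if it is blocked, and $u_t=0$ otherwise. Set $j_t=\mathrm{Proj}(\pi_gU_{g,t-1},[-\rho,\rho])$.
5. Draw an independent uniform shock $\xi_t\in\{-\delta,\delta\}$ and post $p_t=m+y_t+j_t+\xi_t$.
6. With $a_t=p_tD_t\xi_t/\delta^2$, update
$$
R_t(q)=R_{t-1}(q)+a_t(q_t-y_t)-\gamma(q_t-y_t)^2,
$$
$$
X_t=X_{t-1}+z_t(y_t+\xi_t)+u_t,\qquad U_t=U_{t-1}-z_tj_t+u_t.
$$

The balance of the posted prices is $X_t-U_t$. The analysis shows that no arrival is both high and low.

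### 4.1 Price correction

The variance term in (3) has two effects. It helps make the objective jointly concave despite the bilinear term. It also ties the ledger to a mixture of fair balances.

**Proposition 2 (Stability and correction).** *The objective $J_t$ is concave, and its unique maximizer $(w,\lambda)$ has the following properties.*

*(i) Every feasible $(w',\lambda')$ satisfies*
$$
J_t(w',\lambda')\le J_t(w,\lambda)-\tfrac\beta2\mathrm{KL}(w'\|w)-\tfrac\nu2|\lambda'-\lambda|^2.
$$
*(ii) If $X_{g,t}-X_{h,t}>B_1$, then $\|\lambda\|_1=2\Lambda$ and $\lambda_g\ge0\ge\lambda_h$.*

By (ii), an arrival is blocked only when the multiplier has maximal size. The correction $u_t$ then lowers the objective by more than the revenue lost on that arrival.

### 4.2 Regret, estimation, and price differences

In the upper bounds, constants depend only on $K,\zeta,G,\gamma,\Gamma$ and $\rho$.

**Theorem 1 (Regret under a hard cap).** *There are constants $C_0,C$ such that the following holds under (A1)–(A2). If $B\ge0$ and $s\ge C_0W$, then VRSD is $(B+s)$-fair on every path, and*
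$$
\mathrm{Reg}_T\le C\left(T\delta^2+\frac H{\delta^2}+\min\Big\{\frac{\bar B^2H}{s},\ (\bar BH)^{2/3}T^{1/3}\Big\}\right). \tag{4}
$$
*If $0\le s<C_0W$ and $B\ge2C_0W$, then VRSD applied to rescaled rules has the same guarantees, with $CTW/B$ added to (4).*

*In both cases, if demand is linear in price with common slope $b$, the estimator $\hat b=\sum_t\xi_tD_t/(T\delta^2)$ has mean squared error at most $G^2/(T\delta^2)$.*

For $H\le T$, choosing $\delta=\rho(H/T)^{1/4}$ makes the first two terms $O(\sqrt{TH})$. Larger shocks exchange revenue for precision at the usual RSD rate. The last term in (4) is the cost of the running cap.

If only the final disparity is audited, the seller can remove it entirely.

**Corollary 1 (Exact terminal fairness).** *Under (A1)–(A2), there is a policy with $\Delta_T(\mathbf p)=0$ on every path and $\mathrm{Reg}_T=O(\sqrt{TH}+(B+W)H)$.*

### 4.3 Regret lower bound

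The cost of the cap persists when there is nothing to estimate.

**Theorem 2 (Regret lower bound).** *Let the groups arrive in rotation, and let demand be linear, noiseless and known. Suppose $B\ge32K$, $0\le s\le B/4$, $N\ge3$, $H=\log N$ and $BH\le T/140$. There is a class of $N$ rules such that every policy that is always $(B+s)$-fair satisfies, on some fixed context sequence,*
$$
\mathrm{Reg}_T\ge c_0\min\Big\{\frac{B^2H}{s+2K},\ (BH)^{2/3}T^{1/3}\Big\}.
$$
*The constant $c_0>0$ depends only on $K$ and the demand slope.*

In the construction, a rule builds up a price gap in one direction before learning which group will next be willing to pay more. The best rule in hindsight guesses correctly more often than the seller can. Frequent guesses increase this advantage, but fast changes in the gap lose revenue through concavity. Balancing the two effects gives the exponent $1/3$.

**Corollary 2 (Minimax regret).** *Take equal shares, and constants in (A1) that admit the linear instances of Theorem 2. Let $T$ be sufficiently large, $\sqrt T\le B\le T/(140H)$ and $0\le\epsilon\le1/4$. Suppose that $W=K$, or that $K\le W\le\epsilon B/C_0$. Among $(1+\epsilon)B$-fair policies, the optimal regret in the worst case over environments and classes of size $e^H$ is*
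$$
\Theta\Big(\min\big\{BH/\epsilon,\ (BH)^{2/3}T^{1/3}\big\}\Big).
$$
*For the infinite class of rules $\mathrm{Proj}(\theta^\top x+\eta_g,[-1,1])$, with $x\in[-1,1]^d$, $d\ge3$ and coefficients in $[-1,1]$, the upper bound holds with $H=O(d\log(dT))$ and the lower bound holds with $H$ of order $d$.*

In terms of the terminal tolerance $\tau=B/T$, obeying the benchmark's own cap costs $\Theta((\tau H)^{2/3})$ per customer. A fixed relative allowance lowers this to $\Theta(\tau H)$.

### 4.4 Arbitrary group sequences

The obstruction in Proposition 1(b) is uncertainty about the common price level. It disappears when that level is announced. Call a path **$B$-neutral** if
$$
\Big|\sum_{i\le t:\,g_i=g}(p_i-m)\Big|\le B\qquad\text{for all }g\text{ and }t.
$$
Under the source paper's coverage condition $N_g(T)\ge\pi_{\min}T$, this gives $\Delta_T\le2B/(\pi_{\min}T)$.

**Theorem 3 (No assumption on arrivals).** *Replace fairness by neutrality for both the seller and the rules, and let $B\ge1$. Under (A1) alone, the conclusions of Theorem 1 hold with $W=\zeta=1$ for a variant of VRSD. The bound of Theorem 2 holds whenever $s\le B/4$ and $BH\le T/(280K)$.*

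## 5 Discussion

A seller who knows the demand model and faces adversarial customers already incurs the regret in Corollary 2. Making demand unknown, nonlinear and time-varying does not change its order. In this range, uncertainty about future customers determines the cost of fair pricing.

Several limitations remain. We have not shown that the term $TW/B$ is optimal when the allowance is smaller than the fluctuation in group counts. The dependence on $K$ is not optimized. Each step solves a concave program in $|\mathcal Q|+K$ variables, so the grid used for linear rules takes time exponential in $d$.

## 6 Conclusion

A learning seller can obey the same running limit on group-average prices as the best fair rule in hindsight and still have sublinear regret. For balanced groups, the optimal regret is of order $(BH)^{2/3}T^{1/3}$, and it falls to $BH/\epsilon$ once the relative allowance $\epsilon$ exceeds $(BH/T)^{1/3}$. VRSD attains this trade-off while keeping the randomization needed to estimate price effects.

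## A Proofs

We first establish the properties of the objective, and then derive the fairness and regret bounds. The lower bounds and extensions follow.

Throughout, $\mathbb E_t$ conditions on the history and on $(x_t,g_t,f_t)$, before the shock is drawn. If $l$ has coordinate sum zero, then $|l^\top x|\le\frac12\|l\|_1\|x\|$. Hence, for such $l$, for $\lambda\in\mathcal L$ and for $q\in\mathcal Q_t$,
$$
|\lambda^\top A_t(q)|\le\Lambda\bar B,\qquad |l^\top A_t(q)|\le\tfrac12\sqrt K\,\bar B|l|,\qquad|\lambda_g|\le\Lambda. \tag{5}
$$

### A.1 Proof of Proposition 2

**Concavity.** Drop the time index and put $F=J-\frac\beta2\mathrm{Ent}(w)+\frac\nu2|\lambda|^2$. Fix a feasible point with $w>0$ and a feasible direction $(\alpha,l)$, so that $\sum_q\alpha_q=0$. Define
$$
\phi_q=\lambda^\top(A(q)-\mathbb E_wA),\qquad\psi_q=l^\top(A(q)-\mathbb E_wA),
$$
$$
\sigma^2=\mathbb E_w\psi^2,\qquad\chi^2=\sum_q\alpha_q^2/w_q.
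$$
The second derivative of $F$ in this direction is
$$
F''=-\tfrac\beta2\chi^2-\nu|l|^2-2\sum_q\alpha_q\psi_q-2\kappa\sigma^2-4\kappa\sum_q\alpha_q\phi_q\psi_q+2\kappa\Big(\sum_q\alpha_q\phi_q\Big)^2.
$$
By (5), we have $|\phi_q|\le2\Lambda\bar B$, $\mathbb E_w\phi^2\le\Lambda^2\bar B^2$ and $\sigma^2\le K\bar B^2|l|^2/4$. Cauchy–Schwarz bounds the three sums in absolute value by $\sigma\chi$, $2\Lambda\bar B\sigma\chi$ and $\Lambda\bar B\chi$, respectively. Since $4\kappa\Lambda\bar B\le1$,
$$
F''\le-\tfrac\beta2\chi^2+4\sigma\chi-2\omega\sigma^2+2\kappa\Lambda^2\bar B^2\chi^2\le\Big(-\frac\beta2+\frac2\omega+2\kappa\Lambda^2\bar B^2\Big)\chi^2\le0.
$$
By continuity, $F$ is concave on the whole feasible set. Therefore $J$ is strictly concave.

The maximizing $w$ has full support, because entropy has infinite inward slope at the boundary and the other terms are smooth. Now expand $J=F+\frac\beta2\mathrm{Ent}-\frac\nu2|\lambda|^2$ around the maximizer. The total first-order term is nonpositive by optimality, and the remainder of $F$ is nonpositive by concavity. The other two remainders are $-\frac\beta2\mathrm{KL}(w'\|w)$ and $-\frac\nu2|\lambda'-\lambda|^2$. This proves (i).

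**A second mixture.** At the maximizer, set $v_q=w_q(1+2\kappa\phi_q)$. This is a probability distribution, since $\mathbb E_w\phi=0$ and $2\kappa|\phi_q|\le1$. Differentiation gives
$$
Z:=\nabla_\lambda J=X-\mathbb E_vA-2\nu\lambda. \tag{6}
$$
Consequently $\|X-Z\|\le\bar B+4\nu\Lambda=B_1$. If $X_g-X_h>B_1$, it follows that $Z_g>Z_h$.

By first-order optimality, $\lambda$ maximizes $\lambda'^\top Z$ over $\mathcal L$, and this maximum is $\Lambda\|Z\|>0$. To attain it, $\lambda$ must put positive mass $\Lambda$ on the largest coordinates of $Z$ and negative mass $\Lambda$ on the smallest. Coordinate $g$ is not smallest and coordinate $h$ is not largest. This proves (ii). ∎

### A.2 Proof of Theorem 1

Take $C_0\ge\max\{32+4\zeta,\ 48\Lambda\zeta^2/\gamma\}$. First suppose that $s\ge C_0W$, so that $\nu\ge6\zeta^2/\gamma$.

**The ledger.** We show by induction that
$$
\|X_t\|\le B_1+2\zeta+2. \tag{7}
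$$
The right side is at most $2B_1$, so the inductive hypothesis prevents an arrival from being both high and low.

Fix an ordered pair $(g,h)$. Each coordinate of $u_t$ has magnitude at most $\rho\le1$, and $|y_t+\xi_t|\le2$. Thus one step raises $X_g-X_h$ by at most $2\zeta+2$. It remains to show that this difference cannot increase when it exceeds $B_1$. In that situation:

- an arrival from $g$ is high, so $y_t+\xi_t\le0$;
- an arrival from $h$ is low, so $y_t+\xi_t\ge0$;
- whichever group arrives, Proposition 2(ii) gives $u_{g,t}-u_{h,t}\le0$.

This proves (7).

**Pending corrections.** Fix $g$. Let $V_0=0$ and $V_t=\big[|U_{g,t-1}|-\rho\mathbf 1\{g_t=g\}/\pi_g\big]^+$. The update gives $|U_{g,t}|\le V_t+\rho$, and therefore
$$
V_t\le\big[V_{t-1}+\rho(1-\mathbf 1\{g_t=g\}/\pi_g)\big]^+.
$$
Iterating bounds $V_t$ by the largest suffix sum of these increments. By (A2), that sum is at most $2\rho W$. Hence $|U_{g,t}|\le3W$ and $\|U_t\|\le6W$.

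Posted markups have magnitude at most $1+2\rho\le3$. Combining (2) and (7),
$$
t\Delta_t(\mathbf p)\le\|X_t\|+\|U_t\|+6W\le B+\tfrac s2+14W+2\zeta+2\le B+s.
$$

**One step of the objective.** Put $\Phi_t=\max J_t$ and $e_t(q)=q_t-y_t\in[-2,2]$. Let $(w,\lambda)$ maximize $J_{t-1}$. Take any distribution $w'$ on $\mathcal Q_t\subseteq\mathcal Q_{t-1}$ and any $\lambda'\in\mathcal L$. The updates give
$$
\begin{aligned}
(J_t-J_{t-1})(w',\lambda')={}&\mathbb E_{w'}[a_te_t-\gamma e_t^2]+\lambda'^\top Y\\
&+\kappa\big[\mathrm{Var}_{w'}(\lambda'^\top A_{t-1})-\mathrm{Var}_{w'}(\lambda'^\top A_t)\big],
\end{aligned}\tag{8}
$$
where $Y=z_t(\xi_t-\mathbb E_{w'}e_t)+u_t$.

The two standard deviations in (8) are each at most $\Lambda\bar B$. They differ by at most the standard deviation of $(\lambda'^\top z_t)q_t$, which is at most $\Lambda\zeta(\mathbb E_{w'}e_t^2)^{1/2}$. The last line of (8) is therefore at most
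$$
2\kappa\Lambda^2\zeta\bar B\,(\mathbb E_{w'}e_t^2)^{1/2}\le\tfrac\gamma4\mathbb E_{w'}e_t^2+c_\kappa,\qquad c_\kappa:=\frac{4\kappa^2\Lambda^4\zeta^2\bar B^2}{\gamma}. \tag{9}
$$
This is where curvature turns a cost of order $\kappa\bar B$ per arrival into one of order $(\kappa\bar B)^2$.

For the change in the multiplier, $\nu\ge6\zeta^2/\gamma$ gives
$$
(\lambda'-\lambda)^\top Y-\tfrac\nu2|\lambda'-\lambda|^2\le\frac{|Y|^2}{2\nu}\le\tfrac\gamma4\big(\delta^2+\mathbb E_{w'}e_t^2+|u_t|^2\big). \tag{10}
$$
Define $\ell=(a_t-\lambda^\top z_t)e_t-\frac\gamma2e_t^2$. Apply Proposition 2(i) to $J_{t-1}$ and combine it with (8)–(10):
$$
\Phi_t-\Phi_{t-1}\le\max_{w'}\Big\{\mathbb E_{w'}\ell-\tfrac\beta2\mathrm{KL}(w'\|w)\Big\}+\lambda^\top(z_t\xi_t+u_t)+\tfrac\gamma4(\delta^2+|u_t|^2)+c_\kappa.
$$
By the variational formula for relative entropy, the maximum is at most $\frac\beta2\log\mathbb E_we^{2\ell/\beta}$. We have $|\ell|\le G_1|e_t|$ and $\beta\ge4G_1^2/\gamma\ge4G_1$, so $|2\ell/\beta|\le1$. Using $e^x\le1+x+x^2$ on this range, the maximum is at most
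$$
\mathbb E_w\ell+\frac{2G_1^2}{\beta}\mathbb E_we_t^2\le(a_t-\lambda^\top z_t)(\bar q_t-y_t). \tag{11}
$$

**Blocked arrivals.** Write $\tilde p_t=m+y_t+j_t$. Averaging over the shock gives
$$
\bar a_t:=\mathbb E_ta_t=\frac{r_t(\tilde p_t+\delta)-r_t(\tilde p_t-\delta)}{2\delta}.
$$
By (A1),
$$
|\bar a_t|\le G,\qquad|\bar a_t-r_t'(m+y_t)|\le\Gamma(\delta+|j_t|). \tag{12}
$$
At an unblocked arrival, $u_t$ and the right side of (11) both vanish.

At a high arrival, $\bar q_t\ge y_t$, and Proposition 2(ii) gives $\lambda^\top z_t\ge0$. At a low arrival both inequalities reverse. In either case the right side of (11) has conditional mean at most $2G$. Moreover, $\|\lambda\|_1=2\Lambda$ implies $4\Lambda^2/K\le|\lambda|^2\le2\Lambda^2$. Hence
$$
\lambda^\top u_t\le-\frac{4\rho\Lambda}K=-4(G_2+\gamma),\qquad|u_t|^2\le2.
$$
A blocked arrival thus contributes at most $2G-4(G_2+\gamma)+\gamma/2\le-2G_2$, beyond the terms common to all arrivals.

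Let $n_b$ be the number of blocked arrivals. We have $\Phi_0=\beta H$. Evaluating $J_T$ at $\lambda=0$ and a point mass gives $\Phi_T\ge\max_{q\in\mathcal Q_T}R_T(q)$. Since $\mathbb E_t\xi_t=0$, summing over $t$ yields
$$
\mathbb E\Big[\max_{q\in\mathcal Q_T}R_T(q)+2G_2n_b\Big]\le\beta H+T\big(\tfrac\gamma4\delta^2+c_\kappa\big). \tag{13}
$$

**From scores to revenue.** Strong concavity gives $r_t(m+q_t)-r_t(m+y_t)\le r_t'(m+y_t)e_t-2\gamma e_t^2$. The right side equals
$$
\big[a_te_t-\gamma e_t^2\big]+\big[(\bar a_t-a_t)e_t-\tfrac\gamma2e_t^2\big]+\big[(r_t'(m+y_t)-\bar a_t)e_t-\tfrac\gamma2e_t^2\big].
$$
The first brackets sum to $R_T(q)$. By (12) and $|j_t|\le1$, the third bracket is at most $(\Gamma^2/\gamma)(\delta^2+|j_t|)$.

Let $M(q)$ be the sum of the second brackets. The value $e_t(q)$ is fixed before the shock, and $|a_t|\le G/\delta$. Applying Hoeffding's lemma conditionally at each arrival gives $\mathbb E\exp\{\gamma\delta^2M(q)/G^2\}\le1$. Summing over rules and using Jensen's inequality,
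$$
\mathbb E\max_{q\in\mathcal Q}M(q)\le\frac{G^2H}{\gamma\delta^2}.
$$
The remaining loss satisfies $\mathbb E_t[r_t(m+y_t)-r_t(p_t)]\le G|j_t|+\Gamma\delta^2/2$.

Each repayment lowers $\|U\|_1$ by at least $|j_t|$, and each blocked arrival adds at most $2$. Hence $\sum_t|j_t|\le2n_b$, and the terms involving $j_t$ total at most $2G_2n_b$. Together with (13), this gives
$$
\mathrm{Reg}_T\le C\Big(T\delta^2+\frac H{\delta^2}+\frac H\omega+\kappa\bar B^2H+\kappa^2\bar B^2T\Big). \tag{14}
$$

**Choice of $\kappa$.** With $\kappa=0$, the last three terms of (14) are $O(\bar B^2H/s)$. If $\bar BH\le T$, the choice
$$
\kappa=\frac1{4\Lambda}\Big(\frac H{\bar B^2T}\Big)^{1/3}
$$
is admissible and makes them $O((\bar BH)^{2/3}T^{1/3})$. Use whichever choice gives the smaller bound. If $\bar BH>T$, use $\kappa=0$. The second entry of the minimum in (4) then exceeds $T$, and regret is always $O(T)$. This proves (4).

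**Small or zero allowance.** Suppose $s<C_0W\le B/2$. Multiply every rule by $1-C_0W/B$. A $B$-fair rule becomes $(B-C_0W)$-fair and loses at most $GTC_0W/B$ revenue. Run VRSD on this class with cap $B-C_0W$ and allowance $C_0W$. The posted prices are $B$-fair, and the claimed regret bound follows.

**Estimation.** With common slope $b$, we have $\mathbb E_t[\xi_tD_t]=b\delta^2$. The centered products are martingale differences with variance at most $G^2\delta^2$. Summing the variances and dividing by $(T\delta^2)^2$ proves the last claim. ∎

### A.3 Proof of Corollary 1

We may assume $H\le T$. Take $s=\max\{B,C_0W\}$ and
$$
n=\big\lceil\zeta\big((B+s)/\rho+1\big)+2W\big\rceil=O(B+W).
$$
If $n>T/2$, post the list price throughout. Otherwise run VRSD for $T-n$ arrivals with $\delta=\rho(H/T)^{1/4}$, and let $\bar p$ be the market average at that time.

Each group's excess $\sum_{i:g_i=g}(p_i-\bar p)$ then has magnitude at most $B+s$. At each remaining arrival, offer $\bar p$ minus the group's current excess clipped to $[-\rho,\rho]$. These prices are feasible. By (A2), each group arrives at least $\pi_g(n-2W)\ge(B+s)/\rho+1$ more times. Every excess therefore reaches zero and stays there, so $\Delta_T=0$.

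The final arrivals cost $O(n)$. Since $\mathcal Q_T\subseteq\mathcal Q_{T-n}$, Theorem 1 bounds the remaining regret. ∎

### A.4 Proof of Theorem 2

**Linear instances.** Let $f_t(p)=-cp+2c(m+o_t)$, where $c>0$ is known and $o_t\in[-1,1]$ is a coordinate of the context. This is a contextual linear model with known coefficients, and
$$
r_t(m+y)-r_t(m)=c(2o_ty-y^2).
$$
We measure revenue relative to the list price, in units of $c$.

A *period* consists of one arrival from each group. In a period with signal $\vartheta$, set $o_t=\vartheta$ for group 1, $o_t=-\vartheta$ for group 2, and $o_t=0$ for the others. Let $v$ be the markup of group 1 minus that of group 2. The period's gain is at most
$$
2\vartheta v-v^2/2, \tag{15}
$$
with equality for the markups $(v/2,-v/2,0,\dots,0)$.

Let $P$ be the running sum of $v$. At the end of each period, a $(B+s)$-fair seller has $|P|\le M':=(B+s)/K$. Put $M=B/K-2$. A rule that uses the symmetric markups with $|v|\le2$ and keeps $|P|\le M$ has $\|A_t\|\le KM$ at every arrival. By (2) with $W=K$, it is $B$-fair.

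**Signals and rules.** Let $h=\lfloor\log_2(N-1)\rfloor$, and define
$$
k=\Big\lfloor\min\Big\{\Big(\frac M{3(M'-M)}\Big)^2,\ \Big(\frac T{96KMh}\Big)^{2/3}\Big\}\Big\rfloor,\qquad L=\Big\lfloor\frac T{2Khk}\Big\rfloor.
$$
The hypotheses give $M\ge3(M'-M)$ and $T\ge96KMh$, so $k\ge1$. Also $T/(2Khk)\ge48M$, so $L\ge M$ and $L\ge T/(4Khk)$.

Divide time into $h$ blocks of $k$ cycles. A cycle has two phases of $L$ periods each. The signal is zero in the first phase. In the second it is an independent uniform sign $\eta$, first revealed when that phase begins. Any leftover arrivals have signal zero.

For each $\sigma\in\{-1,1\}^h$, define a rule using symmetric markups. In a cycle of block $i$, it moves $P$ at constant speed to $-\sigma_iM$ during the first phase, and then to $\eta M$ during the second. It posts the list price on leftover arrivals. Its speed satisfies $|v|\le2M/L\le2$, so it is $B$-fair.

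The rule's markup has the form $x_t^{(0)}+\sum_i\sigma_ix_t^{(i)}$, where the numbers $x_t^{(i)}\in[-1,1]$ depend only on signals already revealed. Include them in the context. The rules are then fixed clipped linear functions of a context of dimension $h+2$. Add the zero rule, and further arbitrary rules to reach size $N$.

**Comparison.** In one cycle the seller gains at most $2\eta(P_{\rm end}-P_{\rm mid})$, where $P_{\rm mid}$ is its position between the phases. Since $P_{\rm mid}$ is independent of $\eta$, the expected gain is at most $2M'$. Leftover arrivals give it no positive gain.

By (15), rule $\sigma$ gains at least
$$
2M+2M\sigma_i\eta-4M^2/L
$$
in the same cycle. In hindsight, choose $\sigma_i$ to be the sign of the sum $S_i$ of the $k$ signals in block $i$. Hölder's inequality gives
$$
\mathbb E|S_i|\ge\frac{(\mathbb ES_i^2)^{3/2}}{(\mathbb ES_i^4)^{1/2}}\ge\sqrt{k/3}\ge\frac{\sqrt k}2.
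$$
The regret averaged over the signs is therefore at least
$$
ch\Big(M\sqrt k-2(M'-M)k-\frac{16KM^2hk^2}{T}\Big)\ge chM\sqrt k\Big(1-\frac23-\frac16\Big),
$$
where the inequality uses the definition of $k$.

Finally, $M\ge B/(2K)$, $M'-M=(s+2K)/K$, $h=\Theta(H)$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Substitution gives the stated bound on average, and hence for some fixed sign sequence. ∎

### A.5 Proof of Corollary 2

Set $s=\epsilon B$ and $\delta=\rho(H/T)^{1/4}$. The claimed rate lies between $BH$ and $T$. Since $B\ge\sqrt T$, it dominates $\sqrt{TH}$, and it dominates $TW/B$ up to a constant when $W=K$. In the other case, $s\ge C_0W$ and that term is absent. In both cases $\bar B=O(B)$, so Theorem 1 gives the upper bound.

For the lower bound, observe that
$$
\frac{B^2H}{s+2K}\ge\frac12\min\Big\{\frac{BH}\epsilon,\ \frac T{2K}\Big\},
$$
and apply Theorem 2.

For linear rules, round the coefficients to a grid of mesh $1/((d+1)T)$. The grid has logarithmic size $O(d\log(dT))$. Rounding changes each markup by at most $1/T$, each value $t\Delta_t$ by at most $2$, and total revenue by at most $G$. Increase $C_0$ by $2$. If $s\ge C_0W$, apply Theorem 1 with cap $B+2$ and allowance $s-2$. Otherwise rescale the grid rules by $(B-C_0W)/(B+2)$ and argue as in Appendix A.2. The lower bound is the construction of Appendix A.4 with $h=d-2$. ∎

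### A.6 Proof of Theorem 3

Use $z_t=\mathbf e_{g_t}$, $\zeta=1$, $\mathcal L=[-\Lambda,\Lambda]^K$ and $\bar B=KB$. Set $u_t=0$ and $j_t=0$ throughout. Put $B_1=B+2\nu\Lambda$. Call an arrival from $g$ high if $X_{g,t-1}>B_1$, and low if $X_{g,t-1}<-B_1$.

A coordinate beyond this threshold cannot move outward, and any step has magnitude at most $2$. Hence $|X_{g,t}|\le B_1+2\le B+s$ for $s\ge C_0$. The ledger now equals the posted balance, so the path is $(B+s)$-neutral.

The bounds (5) hold, now for every $l\in\mathbb R^K$. Thus Proposition 2(i) and equations (6) and (8)–(12) remain valid. Equation (6) gives $\|X-Z\|_\infty\le B_1$. At a high arrival, therefore, $Z_g>0$, and optimality over the box forces $\lambda_g=\Lambda$. At a low arrival it forces $\lambda_g=-\Lambda$.

Since $\Lambda\ge G$, the right side of (11) has nonpositive conditional mean at every arrival. This proves (13) without the term in $n_b$, which is no longer needed. The rest of Appendix A.2, including rescaling, is unchanged.

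For the lower bound, repeat Appendix A.4 with $M=2B$ and $M'=2(B+s)$. Symmetric rules with $|P|\le M$ are $B$-neutral, and the seller has $|P|\le M'$. The stated conditions again give $k\ge1$. ∎

### A.7 Proof of Proposition 1

Use the linear instances of Appendix A.4. For simplicity let $T=4n$.

**(a)** This adapts the two-continuation argument of Mannor et al. (2009). The signal is $1/2$ for $n$ periods, and then either stays at $1/2$ or changes to $-1/2$ for $n$ periods. Let $x$ and $x'$ be the expected averages of $v$ in the two halves. The value $x$ is the same under both continuations, and terminal fairness gives $|x+x'|\le2\tau$.

If the signal stays, (15) and Jensen's inequality bound the seller's gain by $n(2\tau-x^2/2)$, while the list price gains zero. If it changes, the seller gains at most $n(2x+2\tau)$, while the rule $q_t=o_t$ gains $n$ and has $\Delta_T=0$. Use the first continuation if $x\ge1/4$, and the second otherwise. The loss is at least $cn/64$.

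**(b)** Let the first $T/2$ customers come from group 1, with $o_t=0$. By symmetry, suppose that their expected average markup is nonpositive. Let the remaining customers come from group 2, with $o_t=1$. Fairness bounds their expected average markup by $\tau$.

Relative to the markups $o_t$, the seller then loses at least $cT(1-\tau)^2/2$, by Jensen's inequality. The constant markup $1/2$ loses only $cT/4$. The difference is $\Omega(T)$. ∎
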